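# Market Concentration with Brand Effect: The Critical Exponent and a Honeycomb Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask when a brand effect forces a market to contain a large company. We use the Hotelling model of Fang and Huang, with customers uniform on a $K$-dimensional cube, any number of companies in the cube, quadratic distance, and a brand term $-\beta\cdot(\text{Market Area})^q$.

The critical exponent is $q=2/K$. Below it, the largest share in a stable market is bounded away from zero, whatever the locations and prices. Above it, stable markets can be arbitrarily fragmented. At $q=2/K$, if customers coordinate by minimizing their potential, the exact threshold is $\beta=\omega_K^{-2/K}$, where $\omega_K$ is the volume of the unit ball. A stronger brand effect forces concentration at all prices. Under a weaker one, every mixed Nash equilibrium fragments as locations become dense.

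The two-feature market with linear brand effect is critical. There we prove that arbitrarily fragmented markets can avoid the "wipe out" of Fang and Huang if $\beta<1/\sqrt3$ and cannot if $\beta>1/\sqrt3$, so hexagonal market areas are optimal. For joint stability of all brands, hexagons are optimal among three-colourable markets, but a pattern with defects is strictly better. The threshold for joint stability lies in $(2/(3\sqrt3),\sqrt3/4]$.

## 1 Introduction

In many consumer industries a few brands keep a large share even when the market is very large. Sutton [25] documented this for advertised food and drink, and explained it by escalating sunk costs. In a Hotelling market without fixed costs, by contrast, an entrant can always win the customers nearest to it. Can the attraction of a popular brand, on its own, keep such a market concentrated?

Fang and Huang [10] proposed a model suited to this question. Companies and customers are points in a space of $K$ product features. A customer adds the price, the squared distance, and a term $-\beta S^q$, where $S$ is the company's market area. They identified a *competition intensity* that governs pricing power. For $K=q=1$ they also described a "wipe out", in which a company facing too high an intensity loses its whole market.

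We study what this local effect implies for the whole industry. The answer depends on how well customers coordinate, so we consider three nested classes of market states. A state is *wipe-out-free* if no single brand feeds back on itself too strongly. It is *stable* if the same holds for all brands jointly. It is *coordinated* if it minimizes the potential of the customers' game. A class is *concentrated* if the largest share is bounded away from zero over all numbers of companies, locations and prices. Otherwise it *fragments*.

Our contributions are the following.

- **The critical exponent.** All three classes are concentrated when $q<2/K$, with a bound of the optimal order for stable states as $\beta\to0$. Stable states fragment when $q>2/K$ (Theorem 1).
- **A sharp transition at Nash equilibrium.** For $q=2/K$ and coordinated customers, we find the exact threshold in every dimension. It applies to all mixed equilibria as locations become dense (Theorem 2).
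- **A honeycomb theorem.** Every sufficiently fragmented planar market has a company with competition intensity at least $\sqrt3-\varepsilon$. Regular hexagons give $\sqrt3$. This determines the wipe-out threshold (Theorems 4 and 5).
- **Hexagons are not the most stable pattern.** Sparse defects strictly improve their joint stability (Theorem 6).

For $K=2$ and $q=1$, the thresholds above which each class is concentrated are:

| Class of states | Threshold for $\beta$ |
|---|---|
| coordinated | $1/\pi\approx0.318$ |
| stable and three-colourable | $2/(3\sqrt3)\approx0.385$ |
| stable | above $2/(3\sqrt3)$, at most $\sqrt3/4\approx0.433$ |
| wipe-out-free | $1/\sqrt3\approx0.577$ |

The third threshold is the only one in the table that we do not determine. The fragmented examples for the last three rows use prices that we choose, and we do not claim that these are Nash prices.

Section 2 discusses earlier work, Section 3 gives the model, and Section 4 collects two geometric tools. Sections 5 and 6 treat $q\ne2/K$ and $q=2/K$. Section 7 concludes. The longer proofs are in the appendix.

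### 1.1 Notations

We write $|\cdot|$ for Euclidean norm, volume or cardinality, according to the argument. The unit ball of $\mathbb R^K$ has volume $\omega_K$, and $\beta_K=\omega_K^{-2/K}$. A sum $\sum_{ij}$ runs over unordered pairs of neighbors.

## 2 Related work

Spatial price competition goes back to Hotelling [13]. Without brand effects, Caplin and Nalebuff [4] proved that pure equilibria exist in every dimension. Grilo, Shy and Thisse [12] showed that strong conformity can tip a duopoly on a line. Fang and Huang [10], the closest work, treat many companies, but analyze wipe out only on the line and give no bound on concentration. We use their model and their wipe-out inequality, and do not rely on their existence theorems.

Shaked and Sutton [22] obtained natural oligopoly from vertical differentiation. Seeking a lower bound on concentration that does not depend on the details of pricing is Sutton's approach [25]. Economides and Flyer [8] found very unequal outcomes in quantity competition with network effects.

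Hexagonal market areas are known to be optimal for transport cost and related objectives [2, 3]. Their stability has been studied on fixed lattices of sites [14, 19]. Osawa, Akamatsu and Kogure [19] also select states by a potential, in the sense of Sandholm [21]. Lanzara and Santacesaria [16] study equilibrium market areas for arbitrary sites. Our bounds range over all sites and prices at once, and we know of no earlier sharp bounds of this kind.

Several tools are borrowed. The circle patterns in Lemma 4 are those of Rivin [20], and we construct them by the variational method of Bobenko and Springborn [1]. Spielman and Teng [24] used circle packings to bound eigenvalues, at the other end of the spectrum. Our defect construction uses a discrete analogue of the magnetic Hardy inequality of Laptev and Weidl [17], Duffin's comparison of networks with continuous media [7], and the toroidal Maxwell–Cremona correspondence [9].

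## 3 Model and Preliminaries

Customers are uniform on $\mathcal M=[-\frac12,\frac12]^K$. Finitely many companies occupy distinct points $x_i\in\mathcal M$ and charge prices $P_i\ge0$. Fix $\beta,q>0$. Customer $x$ sees the aggregate price
$$P_i\{x\}=P_i+|x-x_i|^2-\beta S_i^q .$$

**Definition 1 (State).** A state consists of locations, prices, and a partition of $\mathcal M$ into market areas $\mathcal S_i$ of volume $S_i$, such that almost every customer buys at the lowest aggregate price. Company $i$ *survives* if $S_i>0$. We put $S_{\max}=\max_iS_i$.

Let $h_i=\frac12(P_i+|x_i|^2-\beta S_i^q)$. Then $P_i\{x\}=|x|^2-2(x\cdot x_i-h_i)$. We may therefore take a survivor's area to be the closed convex polytope in $\mathcal M$ on which $i$ attains
$$\phi(x)=\max_j\,(x\cdot x_j-h_j).$$
Such a partition is a *power diagram*, with sites $x_i$ and heights $h_i$. Conversely, every power diagram with sites in $\mathcal M$ comes from a state: solve for the $P_i$ and add a common constant.

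Two survivors are *neighbors* if their common border has positive $(K-1)$-dimensional measure $l_{ij}$. For $K=1$ this measure is $1$. Put
$$d_{ij}=|x_i-x_j|,\qquad \gamma_{ij}=\frac{l_{ij}}{2d_{ij}},\qquad \gamma_i=\sum_j\gamma_{ij},\qquad D_i=\beta qS_i^{q-1}.$$
The number $\gamma_i$ is the competition intensity of [10].

Keep only the survivors, and replace each $\beta S_i^q$ by a free variable $b_i$. Near the state, the resulting vector of volumes $V(b)$ is continuously differentiable [15]. Its Jacobian is the symmetric matrix $L$ with $u^{\mathsf T}Lu=\sum_{ij}\gamma_{ij}(u_i-u_j)^2$. If reputations $s$ follow sales by $\dot s=V(\beta s^q)-s$, the linearization is $L\operatorname{diag}(D_i)-I$. It has no positive eigenvalue exactly when (1) holds.

**Definition 2 (Stability).** A state is *stable* if, for all real vectors $u$ indexed by survivors,
$$\sum_{ij}\gamma_{ij}(u_i-u_j)^2\le\sum_i u_i^2/D_i. \tag{1}$$
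It is *wipe-out-free* if $D_i\gamma_i\le1$ for every survivor.

Stable states are wipe-out-free, by taking coordinate vectors in (1). For $K=q=1$, the wipe-out-free condition is the inequality in [10, Section 6.1], with equality allowed.

**Definition 3 (Coordination).** A partition is *coordinated* if, at the given locations and prices, it minimizes
$$\Phi=\sum_i\int_{\mathcal S_i}\bigl(P_i+|x-x_i|^2\bigr)dx-\frac{\beta}{q+1}\sum_iS_i^{q+1}$$
over all measurable partitions.

In the *pricing game*, companies choose $P_i\in[0,P_{upper}]$ for a fixed $P_{upper}>0$. A measurable, possibly random, *selection rule* then picks a coordinated partition, and company $i$ earns $P_iS_i$.

**Lemma 1.** *Coordinated partitions exist, and each is a stable state. For any locations, there is a selection rule under which the pricing game has a mixed Nash equilibrium.*

**Definition 4 (Concentration).** For fixed $K,q,\beta$, a class of states is *concentrated* if the infimum of $S_{\max}$ over the class is positive. Otherwise it *fragments*. It has *threshold* $\beta^*$ if it fragments for all $\beta<\beta^*$ and is concentrated for all $\beta>\beta^*$.

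## 4 Market Area Analysis

Let $\mathcal T\subseteq\mathcal M$ be a convex polytope with outer normal $\nu$. Let $l_{ij}^{\mathcal T}$ measure the part of a border in its interior. For almost every $x\in\partial\mathcal T$, let $i(x)$ be the company whose area reaches $x$ from inside $\mathcal T$.

**Lemma 2.** *For any vectors $f_i\in\mathbb R^K$,*
$$\sum_{ij}\frac{l^{\mathcal T}_{ij}}{d_{ij}}(f_i-f_j)\cdot(x_i-x_j)=\int_{\partial\mathcal T}f_{i(x)}\cdot\nu .$$

*Proof.* The constant field $f_i$ has zero flux out of $\mathcal S_i\cap\mathcal T$. The outer normal on the border with $j$ is $(x_j-x_i)/d_{ij}$. Sum over $i$. ∎

Companies and customers occupy the same cube, so the map from customers to suppliers cannot expand volume everywhere. The next lemma makes this precise.

**Lemma 3.** *Every sequence of states has a subsequence for which there are an interior point $x_0$ of $\mathcal M$, a vector $p$, and symmetric matrices $0\preceq H_0\preceq H$ with $\det H=1$, having the following property. For every $\eta>0$ there is $\rho>0$ such that the closed ball of radius $2\rho$ about $x_0$ is interior to $\mathcal M$ and, in all sufficiently late states, every survivor satisfies*
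$$|x_i-p-H_0(x-x_0)|\le\eta\rho\quad\text{for all }x\in\mathcal S_i\text{ with }|x-x_0|\le2\rho. \tag{2}$$

## 5 Market Concentration when $q\neq2/K$

**Theorem 1.** *There is a constant $C_K$, depending only on $K$, such that every wipe-out-free state satisfies*
$$\sum_{i:\,0<S_i\le1/2}S_i^{1+q-2/K}\le\frac{C_K}{\beta q}. \tag{3}$$

*(a) If $q<2/K$, every such state has*
$$S_{\max}\ge\min\bigl\{\tfrac12,\ (\beta q/C_K)^{K/(2-Kq)}\bigr\}.$$
*Stable states attain this order as $\beta\to0$.*

*(b) If $q>2/K$, stable states fragment for every $\beta$.*

*Proof.* Apply Lemma 2 with $\mathcal T=\mathcal M$ and $f_i=x_i$. Since $x_i\in\mathcal M$,
$$\sum_{ij}l_{ij}d_{ij}=\int_{\partial\mathcal M}x_{i(x)}\cdot\nu\le\int_{\partial\mathcal M}x\cdot\nu=K.$$
For $0<S_i\le\frac12$, the relative isoperimetric inequality in the cube gives $\sum_jl_{ij}\ge c_KS_i^{1-1/K}$ with $c_K>0$. By Cauchy–Schwarz and $D_i\gamma_i\le1$,
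$$c_K^2S_i^{2-2/K}\le2\gamma_i\sum_jl_{ij}d_{ij}\le\frac{2S_i^{1-q}}{\beta q}\sum_jl_{ij}d_{ij}.$$
Summing gives (3) with $C_K=4K/c_K^2$. If $q<2/K$ and $S_{\max}\le\frac12$, the left side of (3) is at least $S_{\max}^{q-2/K}$. This gives the bound in (a).

Now divide $\mathcal M$ into equal cubes of volume $S=n^{-K}$, with companies at their centers and equal prices. Then
$$D_i\gamma_i\le K\beta qS^{q-2/K}. \tag{4}$$
The left side of (1) is at most $2\sum_i\gamma_iu_i^2$, so this state is stable if the right side of (4) is at most $\frac12$. This proves (b) and the last claim of (a). ∎

For $q<2/K$, inequality (3) also controls the competitive fringe. Companies with share at most $s\le\frac12$ together hold at most $C_Ks^{2/K-q}/(\beta q)$, however many of them there are.

## 6 Market Concentration when $q=2/K$

At the critical exponent, brand value and distance cost scale in the same way. The outcome is then decided by $\beta$.

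### 6.1 Market equilibrium

Locations *become dense* along a sequence of games if every ball in $\mathcal M$ contains a company in all sufficiently late games.

**Theorem 2.** *Let $q=2/K$.*

*(a) If $\beta>\beta_K$, there is $\delta(K,\beta)>0$ such that every coordinated state has $S_{\max}\ge\delta$. In particular, this holds in every outcome of every pricing game.*

*(b) Let $\beta<\beta_K$. Take pricing games whose locations become dense, with any selection rules and any mixed Nash equilibria. Then $S_{\max}$ and the highest price charged by a survivor both tend to zero in probability.*

Together with Lemma 1, this shows that coordinated states have threshold $\beta_K$. The constant has a direct meaning. At $\beta=\beta_K$, the brand of a company serving a ball around itself exactly compensates its farthest customer.

### 6.2 Single-feature (1D) market

**Theorem 3.** *Let $K=1$ and $q=2$. Stable states have $S_{\max}\ge1-1/\sqrt{4\beta}$, and wipe-out-free states have $S_{\max}\ge1-1/\sqrt{2\beta}$. Their thresholds are $1/4$ and $1/2$, respectively.*

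*Proof.* Number the survivors $1,\dots,N$ from left to right. Their areas occur in the same order. With $d_i=x_{i+1}-x_i$, we have $\sum d_i\le1$, so
$$X:=\sum_{i<N}\frac{(S_i+S_{i+1})^2}{d_i}\ge(2-S_1-S_N)^2\ge4(1-S_{\max})^2.$$
Taking $u_i=(-1)^iS_i$ in (1) gives $X\le1/\beta$. In a wipe-out-free state, $X\le4\sum_i\gamma_iS_i^2\le2/\beta$. The grids in (4) show that both thresholds are exact. ∎

### 6.3 Dual-feature (2D) market

In the plane, the shapes of the market areas matter. Call a state *three-colourable* if its graph of neighbors is three-colourable, as it is for the hexagonal tiling.

**Theorem 4.** *Let $K=2$ and $q=1$.*

*(a) Wipe-out-free states have threshold $1/\sqrt3$.*

*(b) Stable three-colourable states have threshold $2/(3\sqrt3)$.*

*(c) Stable states have a threshold $\beta_s$ with $2/(3\sqrt3)<\beta_s\le\sqrt3/4$.*

This follows from two statements about power diagrams. Define
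$$Q(r)=\sum_{ij}\gamma_{ij}\,(r_i^2+r_ir_j+r_j^2).$$

**Theorem 5 (Honeycomb inequality).** *For every $\varepsilon>0$ there is $\delta>0$ such that every planar state with $S_{\max}\le\delta$ admits a nonzero vector $r\ge0$, indexed by survivors, with*
$$Q(r)\ge\Bigl(\frac{3\sqrt3}{2}-\varepsilon\Bigr)\sum_ir_i^2.$$

With unequal prices, market areas can be thin, of very different sizes, and far from their owners. The proof therefore redraws the graph of neighbors as a pattern of overlapping circles and takes $r$ to be the radii.

**Theorem 6.** *There are $\lambda<3\sqrt3/2$ and a periodic power diagram of the plane, with cells at bounded distance from their sites, such that*
$$\sum_{ij}\gamma_{ij}(u_i-u_j)^2\le\lambda\sum_iu_i^2 \tag{5}$$
*for all finitely supported $u$.*

The most unstable perturbations of the honeycomb follow its three-colouring. A pentagon next to a heptagon prevents that colouring from closing up. We show that the benefit of such a defect grows like the logarithm of the distance between defects, while its cost stays bounded.

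*Proof of Theorem 4.* We first prove the upper bounds. In a wipe-out-free state,
$$Q(r)\le\tfrac32\sum_i\gamma_ir_i^2\le\frac{3}{2\beta}\sum_ir_i^2.$$
By Theorem 5, fragmentation requires $\beta\le1/\sqrt3$.

In a stable state, (1) also holds for vector-valued $u$, by summing over coordinates. Given a three-colouring, assign to the colours three unit vectors with mutual inner products $-\frac12$. Let $u_i$ be $r_i$ times the vector of the colour of $i$. Then (1) gives $Q(r)\le\beta^{-1}\sum r_i^2$, so fragmentation requires $\beta\le2/(3\sqrt3)$.

In general the graph of neighbors is planar. Use the four colour theorem and four unit vectors with mutual inner products $-\frac13$. For neighbors,
$$|u_i-u_j|^2=r_i^2+\tfrac23r_ir_j+r_j^2\ge\tfrac89(r_i^2+r_ir_j+r_j^2).$$
Fragmentation therefore requires $\beta\le\frac98\cdot\frac2{3\sqrt3}=\sqrt3/4$.

For the lower bounds, take a periodic power diagram with cells at bounded distance from their sites, and fix $0<\tau<1$. Shrink the diagram, which leaves each $\gamma_{ij}$ unchanged, and keep the sites whose cells meet the interior of $\mathcal M$. Then replace $(x_i,h_i)$ by $(\tau x_i,\tau h_i)$. This preserves the cells and, after enough shrinking, puts all sites in $\mathcal M$. We obtain states with $S_{\max}\to0$ whose weights $\gamma_{ij}$ are at most $1/\tau$ times the original ones.

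The regular honeycomb has $\gamma_{ij}=1/(2\sqrt3)$ and $\gamma_i=\sqrt3$. Letting $\tau\to1$ proves (a). For a triangle $t$ of mutual neighbors, write $\|u\|_t^2=\sum_{i\in t}u_i^2$ and $\sigma_t=\sum_{i\in t}u_i$. Then
$$\sum_{ij\subset t}(u_i-u_j)^2=3\|u\|_t^2-\sigma_t^2. \tag{6}$$
In the honeycomb, each pair of neighbors lies in two such triangles and each company in six. So (5) holds with $\lambda=3\sqrt3/2$, which proves (b).

The diagram of Theorem 6 gives fragmentation for all $\beta<1/\lambda$. The threshold $\beta_s$ exists because, for a fixed diagram, (1) is preserved when $\beta$ decreases. This proves (c). ∎

In these examples every company survives and, for (b) and (c), the inequality (1) can be made strict. The states are then asymptotically stable under the reputation dynamics.

## 7 Conclusion

A brand effect alone can keep a horizontally differentiated market concentrated. We draw three lessons.

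(i) More features favor small companies. Under a linear brand effect, stable markets are always concentrated with one feature, have a positive threshold with two, and can fragment for every $\beta$ with three or more.

(ii) The concentration bounds hold at all prices, so they do not depend on production costs or on how companies compete.

(iii) At the critical exponent, coordination and stability have the same threshold on the line but different thresholds in the plane.

We leave open the exact value of $\beta_s$ and the behavior at the thresholds themselves. The lower bounds on $S_{\max}$ in Theorems 2 and 4 come from compactness and are not explicit.

## 8 Appendix

### 8.1 Proof of Lemma 1

Let $J(b)=\frac q{q+1}\beta^{-1/q}b^{1+1/q}$. The minimum of $J(b)-bS$ over $b\ge0$ is $-\beta S^{q+1}/(q+1)$, attained only at $b=\beta S^q$. Exchanging two minimizations, the infimum of $\Phi$ at prices $P$ is
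$$\Phi^*(P)=\min_{b\ge0}\Psi(b,P),\qquad \Psi(b,P)=\int_{\mathcal M}\min_i\bigl(P_i+|x-x_i|^2-b_i\bigr)dx+\sum_iJ(b_i). \tag{7}$$
The minimum exists because $\Psi$ is continuous and coercive. Coordinated partitions correspond to minimizers $b$, with $b_i=\beta S_i^q$ and almost every customer assigned to a company attaining the inner minimum. They are therefore states.

Fix a minimizer and remove the non-survivors from the inner minimum. This can only increase $\Psi$, and leaves its value at the minimizer unchanged. The Hessian of the new function in the survivors' variables is $\operatorname{diag}(1/D_i)-L$. It must be positive semidefinite, which is (1).

Simon and Zame [23] prove the following. If strategy spaces are compact metric, and the payoff correspondence is bounded and upper hemicontinuous with nonempty compact convex values, then some measurable selection of payoffs admits a mixed Nash equilibrium. Here the minimizers of $\Psi$ lie in $[0,\beta]^N$ and depend upper hemicontinuously on $P$. Their theorem thus applies to the convex hull of the payoff vectors $(P_i(b_i/\beta)^{1/q})_i$. By Carathéodory's theorem and measurable selection, the selected payoffs come from a measurable lottery over coordinated states. ∎

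### 8.2 Proof of Lemma 3

The convex functions $\phi_n$ of the states have all their subgradients in $\mathcal M$. After adding constants, a subsequence converges locally uniformly to a convex $\phi$ with the same property.

By Alexandrov's theorem [26, Theorem 14.25], almost every $x_0$ has a gradient $p$ and a Hessian $H_0\succeq0$ with
$$\sup_{y\in\partial\phi(x)}|y-p-H_0(x-x_0)|=o(|x-x_0|).$$
Moreover, $\det H_0$ is the density of the absolutely continuous part of the measure $\mathcal A\mapsto|\partial\phi(\mathcal A)|$ [18, Section 4]. This measure has mass at most $|\mathcal M|$. So we can choose $x_0$ interior to $\mathcal M$ with $\det H_0\le1$. Take $H=H_0+tI$, with $t\ge0$ chosen so that $\det H=1$.

For small $\rho$, the supremum above is at most $\eta\rho/2$ whenever $|x-x_0|\le2\rho$. If $x\in\mathcal S_i$, then $x_i\in\partial\phi_n(x)$. Limits of such pairs belong to the graph of $\partial\phi$. By compactness, (2) cannot fail for infinitely many $n$. ∎

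### 8.3 Proof of Theorem 2

**(a)** Suppose a sequence of coordinated states has $S_{\max}\to0$, and apply Lemma 3. Let $\alpha$ be the least eigenvalue of $H$, and put
$$\mathcal E=\{x_0+y:\ y^{\mathsf T}Hy\le\alpha\rho^2\},\qquad m=|\mathcal E|.$$
Then $|y|\le\rho$ on $\mathcal E$, $\alpha\rho^2=\beta_Km^q$, and
$$\int_{\mathcal E}y^{\mathsf T}Hy=\frac K{K+2}\alpha\rho^2m=\frac{\beta_K}{q+1}m^{q+1}.$$

Let $i$ be a survivor with $x_0\in\mathcal S_i$. Integrating (2) along the segment from $x_0$ to $x=x_0+y\in\mathcal E$ gives
$$P_i\{x\}-\min_jP_j\{x\}=2\bigl(\phi_n(x)-\phi_n(x_0)-x_i\cdot y\bigr)\le y^{\mathsf T}Hy+4\eta\rho^2.$$

Reassign all of $\mathcal E$ to $i$. Price plus distance exceeds aggregate price by between $0$ and $\beta S_{\max}^q$. The sum $\sum_jS_j^{q+1}$ is at most $S_{\max}^q$ before the change and at least $m^{q+1}$ after it. So $\Phi$ changes by at most
$$\Bigl(\frac{\beta_K-\beta}{q+1}+\frac{4\eta\beta_K}{\alpha}\Bigr)m^{q+1}+2\beta S_{\max}^q.$$
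Choose $\eta$ so that the bracket is negative, and then fix $\rho$. The change is negative in late states, which contradicts coordination.

**(b)** Fix $0<\varepsilon<P_{upper}$. Divide $\mathcal M$ into finitely many cubes of diameter at most $\varepsilon/(2\sqrt K)$. Squared distances within each cube are at most $\varepsilon$. The function $U(x)=\min_iP_i\{x\}$ is $2\sqrt K$-Lipschitz, so it varies by at most $\varepsilon$ on each cube.

Fix one cube $\mathcal C$. The number of companies in it tends to infinity, and total profit is at most $P_{upper}$. Hence it contains a company $j$, depending on the game, whose expected equilibrium profit $W_j$ tends to zero.

Consider an outcome with prices $P$ and $\max_{\mathcal C}U>4\varepsilon$. Then $U\ge3\varepsilon$ on $\mathcal C$, which forces $P_j>\varepsilon$. Let $P'$ be $P$ with $P_j$ lowered to $\varepsilon$. Keep $b_i=\beta S_i^q$ fixed in (7). The integrand increases nowhere, and falls to at most $2\varepsilon$ on $\mathcal C$. Thus
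$$\Phi^*(P')\le\Phi^*(P)-\varepsilon|\mathcal C|.$$
Let $S'_j$ be the share of $j$ in any coordinated state at $P'$. Using that partition at prices $P$ gives $\Phi^*(P)\le\Phi^*(P')+P_{upper}S_j'$. Therefore $S_j'\ge\varepsilon|\mathcal C|/P_{upper}$.

Deviating to the constant price $\varepsilon$ is not profitable, so
$$\frac{\varepsilon^2|\mathcal C|}{P_{upper}}\Pr\bigl[\max_{\mathcal C}U>4\varepsilon\bigr]\le W_j\to0.$$
Hence $U\le4\varepsilon$ on all of $\mathcal M$ with probability tending to one. On this event, each survivor's area lies in a ball of squared radius $4\varepsilon-P_i+\beta S_i^q$. Comparing volumes gives
$$P_i+(\beta_K-\beta)S_i^q\le4\varepsilon .$$
Since $\varepsilon$ is arbitrary, the claim follows. ∎

### 8.4 Proof of Theorem 5

We use the following lemma, proved in Section 8.5.

**Lemma 4.** *Let $G$ be a simple plane triangulation with outer vertices $O_1,O_2,O_3$ and at least one inner vertex. Let $o_v$ count the outer neighbors of an inner vertex $v$. Let $\mathcal D$ be an equilateral triangle with sides $\mathcal D_1,\mathcal D_2,\mathcal D_3$. Then the inner vertices have points $z_v\in\mathcal D$ and radii $r_v\ge0$ such that:*

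*(i) $|z_v-z_w|^2\le r_v^2+r_vr_w+r_w^2$ if $v,w$ are adjacent;*

*(ii) $\operatorname{dist}(z_v,\mathcal D_k)\le r_v$ if $v$ is adjacent to $O_k$;*

*(iii) $\frac{\sqrt3}4\sum_v(6-o_v)r_v^2\le|\mathcal D|$.*

Suppose the theorem fails. Then there are $\mu<3\sqrt3/2$ and states with $S_{\max}\to0$ in which $Q(r)\le\mu\sum r_i^2$ for all $r\ge0$. Coordinate vectors give $\gamma_i\le\mu<3$.

Apply Lemma 3 and move the origin to $x_0$. Fix an equilateral triangle $\mathcal D^0$ with $H^{-1/2}\mathcal D^0$ inside the unit disc. Put $\mathcal D=\rho\mathcal D^0$ and $\mathcal T=H^{-1/2}\mathcal D$, so that $|\mathcal T|=|\mathcal D|$. Below, constants $C$ depend only on $H$ and $\mathcal D^0$, and the state is sufficiently late.

**Step 1: the boundary pieces are short.** By (2), companies with a common border point in the disc of radius $2\rho$ have $d_{ij}\le2\eta\rho$. Since $\gamma_i<3$, the part of $\partial\mathcal S_i$ in this disc has length at most $12\eta\rho$.

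The polygons $\mathcal S_i\cap\mathcal T$ of positive area cut the sides of $\mathcal T$ into segments $s$, with owners $i(s)$. Each company owns at most three. From every point of $s$, draw a perpendicular of length $\rho$ to one fixed side.

If some perpendicular ends in $\mathcal S_{i(s)}$, convexity gives $|s|\rho/2\le S_{\max}$. Otherwise every perpendicular meets $\partial\mathcal S_{i(s)}$ in the disc, and projection gives $|s|\le12\eta\rho$. Since $S_{\max}\to0$, the latter bound holds in both cases. Hence
$$\sum_s|s|^2\le C\eta\rho^2. \tag{8}$$

**Step 2: choosing the radii.** Form the plane graph of the polygons $\mathcal S_i\cap\mathcal T$, with an edge across each border of positive length. Add a vertex for each segment $s$. Join it to its owner, to the two adjacent segments along $\partial\mathcal T$, and to a new vertex $O_k$ outside the side containing $s$. Join $O_1,O_2,O_3$ in an outer triangle, and add edges to obtain a simple triangulation.

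The cycle of segments separates the companies from the outer vertices, so $o_i=0$ for every company. Apply Lemma 4, matching the sides of $\mathcal D$ with those of $\mathcal T$. Set $r_i=0$ for companies outside the graph. By (iii),
$$\frac{3\sqrt3}2\sum_ir_i^2\le|\mathcal T|,\qquad\sum_sr_s^2\le C\rho^2. \tag{9}$$

**Step 3: two uses of Lemma 2.** First take $f_i=H^{-1/2}z_i$. By (i) and (ii), $f_{i(s)}$ lies within $C(r_{i(s)}+r_s)$ of the side containing $s$. Also $\int_{\partial\mathcal T}x\cdot\nu=2|\mathcal T|$. With (8) and (9), we get
$$\sum_{ij}\frac{l_{ij}^{\mathcal T}}{d_{ij}}(z_i-z_j)\cdot H^{-1/2}(x_i-x_j)\ge2|\mathcal T|-C\sum_s|s|(r_{i(s)}+r_s)\ge(2-C\sqrt\eta)|\mathcal T|.$$

Next take $f_i=H^{-1}(x_i-p)$. By (2) and the divergence theorem,
$$\sum_{ij}\frac{l_{ij}^{\mathcal T}}{d_{ij}}|H^{-1/2}(x_i-x_j)|^2\le\operatorname{tr}(H^{-1}H_0)|\mathcal T|+C\eta\rho^2\le(2+C\eta)|\mathcal T|.$$

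Combining these two estimates by Cauchy–Schwarz, and using (i),
$$Q(r)\ge\frac12\sum_{ij}\frac{l_{ij}^{\mathcal T}}{d_{ij}}|z_i-z_j|^2\ge(1-C\sqrt\eta)|\mathcal T|.$$
But our assumption and (9) give $Q(r)\le\frac{2\mu}{3\sqrt3}|\mathcal T|$. For small $\eta$ this is a contradiction. ∎

### 8.5 Proof of Lemma 4

We prove by induction the lemma together with one more property. Every inner face has a *face point* that lies within $r_v$ of $z_v$ for each of its inner vertices $v$, and on $\mathcal D_k$ for each of its outer vertices $O_k$.

Suppose $G$ has a separating triangle. Delete the vertices inside it and apply induction. Then give the deleted vertices radius zero and place them at that triangle's face point. Use the same point for all restored faces. All the properties persist. So assume that $G$ has no separating triangle, and let $\mathcal I$ be its set of inner vertices.

**The radii.** Consider a triangle in which sides $r_v=e^{u_v}$ and $r_w=e^{u_w}$ enclose the angle $2\pi/3$. Its angle at the far end of the side $r_v$ is $\theta_{vw}=\theta(u_v-u_w)$, where $\theta(t)=\arg(e^t+e^{\mathrm i\pi/3})$. We have $\theta(t)+\theta(-t)=\pi/3$. We seek radii with
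$$\sum_{w\in\mathcal I,\ w\sim v}\theta_{vw}=\frac\pi3(3-o_v)\qquad(v\in\mathcal I). \tag{10}$$

Let $F(t)=\int_0^t(\pi/6-\theta(s))\,ds$. This function is even and equals $\frac\pi6|t|+O(1)$. The solutions of (10) are the critical points of
$$E(u)=\sum_{vw\subset\mathcal I}\Bigl(F(u_v-u_w)-\frac\pi6(u_v+u_w)\Bigr)+\frac\pi3\sum_v(3-o_v)u_v .$$

For $\mathcal U\subseteq\mathcal I$, let $e(\mathcal U)$ count the edges within $\mathcal U$ and those from $\mathcal U$ to outer vertices. Euler's formula gives $e(\mathcal U)\le3|\mathcal U|$. Equality holds exactly when $\mathcal U$ and the outer vertices induce a triangulation. It holds for $\mathcal U=\mathcal I$, so $E$ is invariant under adding a constant to $u$. It fails for every other nonempty $\mathcal U$, since an omitted vertex would lie inside a separating triangle.

Normalize $\min u=0$, and put $\mathcal U_t=\{v:u_v>t\}$. Each edge term of $E$ is $-\frac\pi3\min(u_v,u_w)+O(1)$. Thus
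$$E(u)=\frac\pi3\int_0^\infty\bigl(3|\mathcal U_t|-e(\mathcal U_t)\bigr)dt+O(1)\ge\frac\pi3\max u-O(1).$$
So $E$ attains its minimum, and (10) has a solution.

**The layout.** For each edge $vw\subset\mathcal I$, glue two copies of the above triangle along their third side to form a kite. Its corners correspond to $v$, $w$ and the two faces at the edge. For each edge $vO_k$, take an isosceles triangle with legs $r_v$ and angle $2\pi/3$ at $v$. Its base corners correspond to the two faces at that edge.

Glue these pieces along matching vertex–face sides. Topologically, the result is the union of the dual faces of the inner vertices, which is a disc. By (10), the total angle at each inner vertex is $2\pi$. The angle at a face point is $2\pi$, $\pi$ or $\pi/3$, according as the face has zero, one or two outer vertices.

The disc is therefore flat, with three straight sides meeting at angles $\pi/3$. It is an equilateral triangle, and we rescale it to $\mathcal D$. The shapes of the pieces give (i), (ii) and the face point property. Adding their areas gives
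$$|\mathcal D|=\frac{\sqrt3}2\sum_{vw\subset\mathcal I}r_vr_w+\frac{\sqrt3}4\sum_vo_vr_v^2. \tag{11}$$

**The area bound.** The law of sines gives $r_v\sin\theta_{vw}=r_w\sin\theta_{wv}$. If $r_v\ge r_w$, then $\theta_{vw}\le\theta_{wv}$. Since $\theta/\sin\theta$ is increasing, it follows that $r_v\theta_{vw}\le r_w\theta_{wv}$. Hence, in either order,
$$\theta_{vw}r_v^2+\theta_{wv}r_w^2-\frac\pi3r_vr_w=(r_v-r_w)(r_v\theta_{vw}-r_w\theta_{wv})\le0.$$
Summing over edges and using (10) gives $\sum_{vw}r_vr_w\ge\sum_v(3-o_v)r_v^2$. With (11), this is (iii). ∎

### 8.6 Proof of Theorem 6

We construct a weighted triangulation of a torus and then realize it as a power diagram. The positive constants $C,c$ do not depend on the large integer $R$.

**Step 1: a torus with two defects.** Take cycles indexed by $-R-2,\dots,R+3$. Those with index at most $0$ have $10R$ vertices, and the others have $10R+1$. Join consecutive cycles by bands of triangles whose bases alternate between the two cycles. In the band between cycles $0$ and $1$ there is one exception, where two consecutive triangles have their bases on cycle $1$.

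The common edge $e_*$ of these two triangles joins a vertex of degree $7$ to one of degree $5$. Double this cylinder along its boundary. We get a triangulated torus with two such defects, exchanged by a reflection. All other vertices have degree $6$.

At each defect, let $\mathcal B_0=e_*$, and let $\mathcal B_{k+1}$ be the union of the triangles meeting $\mathcal B_k$. The disc $\mathcal B_1$ has eight boundary vertices. Six lie in two of its triangles and the others in three. Inductively, for $1\le k\le R+1$, $\mathcal B_k$ is a disc with six such corners and $6k+2$ boundary edges. The discs at the two defects are disjoint.

For $1\le k\le R$, the triangles of $\mathcal B_{k+1}$ outside $\mathcal B_k$ form a closed strip $\Gamma_k$ of $m_k=12k+10$ triangles. These strips lift to closed strips in the universal cover.

**Step 2: an inequality on each strip.** Colour the vertices of one triangle with three colours. On crossing an edge, give the new vertex the colour of the vertex left behind. A circuit around a vertex of even degree restores the colours. A circuit around a vertex of odd degree exchanges the two colours other than its own.

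The ends of $e_*$ have different colours, and they are the only odd vertices enclosed by $\Gamma_k$. A circuit along $\Gamma_k$ thus acts as a product of two different transpositions, which is a 3-cycle.

Let $u$ be a function on the vertices, and put $Y=\sum_{t\in\Gamma_k}|\sigma_t|$, in the notation of (6). Crossing from $t$ to $t'$ changes the value carried by one colour by $\sigma_{t'}-\sigma_t$. Over a circuit, these changes total at most $2Y$ in absolute value, and the three values are permuted cyclically. So on any starting triangle the values differ by at most $Y$. Their mean has absolute value at most $Y/3$, so each has absolute value at most $2Y$. By Cauchy–Schwarz,
$$\sum_{t\in\Gamma_k}\|u\|_t^2\le12m_kY^2\le12m_k^2\sum_{t\in\Gamma_k}\sigma_t^2. \tag{12}$$

Give each triangle a weight $a_t$. It is $6/7$ in the two copies of $\mathcal B_1$, it is $1+1/(36m_k^2)$ in the copies of $\Gamma_k$, and it is $1$ elsewhere. An edge $vw$ between triangles $t,t'$ receives $c_{vw}=(a_t+a_{t'})/(2\sqrt3)$. For finitely supported $u$ on the universal cover, (6) and (12) give
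$$\sum_{vw}c_{vw}(u_v-u_w)^2=\frac1{2\sqrt3}\sum_ta_t\bigl(3\|u\|_t^2-\sigma_t^2\bigr)\le\frac{3}{2\sqrt3}\sum_t\min(a_t,1)\|u\|_t^2\le3\sqrt3\sum_vu_v^2. \tag{13}$$
The last step uses $\sum_{t\ni v}\min(a_t,1)\le6$, which also holds at degree $7$.

**Step 3: the weights have harmonic mean above one.** Make every triangle equilateral with unit side, and call the area measure $dA$. This cone surface is conformally equivalent to a flat torus $\mathbb C/\Lambda$, with area measure $dA_0=e^{2g}dA$. The function $g$ is harmonic away from the four cone points. At small distance $\varrho$ from a vertex of degree $d$, it equals $(6/d-1)\log\varrho$ plus a harmonic function.

Let $g_0$ be the sum of these four logarithmic terms, each multiplied by a fixed radial cutoff that equals one near $\varrho=0$ and is supported in $\varrho<1/4$. Then $\psi=g-g_0$ is smooth in conformal charts. Its Laplacian $f$ in the cone metric is a bounded function supported in the interiors of the two copies of $\mathcal B_1$, and does not depend on $R$.

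A vertex of degree $d$ contributes $2\pi(1-d/6)$ to $\int f\,dA$. So $f$ has integral zero on each copy of $\mathcal B_1$. The Poincaré inequality on this fixed disc gives
$$\|\nabla\psi\|_2^2=-\int f\psi\,dA\le C\|\nabla\psi\|_2 .$$
Interior elliptic estimates on $\mathcal B_1$ now bound the oscillation of $\psi$ on the support of $f$ in either copy.

The reflection is anticonformal, so it preserves $dA_0$ as well as $dA$. Hence $\psi$ takes the same values in both copies. By the maximum principle, its oscillation on the whole torus is at most $C$. Rescale $\Lambda$ so that $|\psi|\le C$.

Then $e^{2g}\ge c$ outside the copies of $\mathcal B_1$. Their $A_0$-area is at most $C$, because $\varrho^{-2/7}$ is integrable. Consequently
$$\int\Bigl(\frac1a-1\Bigr)dA_0\le C-c\sum_{k=1}^R\frac{m_k}{36m_k^2+1}.$$
The sum diverges as $R\to\infty$. Fix $R$ for which the right side is negative. Writing $A_0$ also for the total flat area, we have
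$$\kappa:=A_0\Big/\int a^{-1}dA_0>1.$$

**Step 4: placing the companies.** In the rest of the proof, sums over edges run over one period. Choose $y_v\in\mathbb R^2$, with $y_{v+\ell}=y_v+\ell$ for $\ell\in\Lambda$, to minimize $\sum c_{vw}|y_v-y_w|^2$. Then
$$\sum_{w\sim v}c_{vw}(y_w-y_v)=0\quad\text{for every }v. \tag{14}$$
Tutte's theorem on the torus [6, 11] states that such a balanced drawing of a triangulation, with positive weights, is an embedding with nondegenerate triangles.

Put $Z=\sum c_{vw}(y_v-y_w)(y_v-y_w)^{\mathsf T}$. For $\xi\in\mathbb R^2$, let $U_\xi$ interpolate the values $\xi\cdot y_v$ linearly on each equilateral triangle. On such a triangle, the Dirichlet energy is $1/(2\sqrt3)$ times the sum of the squared differences along the edges.

In the flat coordinate $z$, the function $U_\xi-\xi\cdot z$ is periodic, so $\int\nabla_zU_\xi\,dA_0=A_0\xi$. Conformal invariance of the energy and Cauchy–Schwarz give
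$$\xi^{\mathsf T}Z\xi=\int a|\nabla_zU_\xi|^2dA_0\ge\kappa A_0|\xi|^2.$$
Take the sites $x_v=Z^{-1/2}y_v$. They still satisfy (14). Their period has area $A_*=A_0/\sqrt{\det Z}\le1/\kappa$, and
$$\sum c_{vw}(x_v-x_w)(x_v-x_w)^{\mathsf T}=I. \tag{15}$$

**Step 5: choosing the heights.** Define a piecewise linear function $h$ on the triangulation with vertices $x_v$ as follows. On crossing an edge $vw$ in the unit normal direction $\nu_{vw}$, its gradient increases by $A_*c_{vw}d_{vw}\nu_{vw}$. By (14), rotated through a right angle, these jumps sum to zero around each vertex. They are normal to the edges and positive, so they define a continuous convex $h$ with a crease along every edge.

The Hessian of $h$ is a periodic matrix-valued measure. By (15), its mass per period is
$$A_*\sum c_{vw}d_{vw}^2\,\nu_{vw}\nu_{vw}^{\mathsf T}=A_*I.$$
Its mean is therefore $I$. So $\nabla h(x)-x$ is periodic, and hence bounded.

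In the power diagram with sites $x_v$ and heights $h(x_v)$, the cell of $v$ is $\partial h(x_v)$. This is the convex hull of the gradients on the triangles at $v$. The diagram is thus periodic, with cells at bounded distance from their sites. Its neighbors are the edges of the triangulation, and $l_{vw}=A_*c_{vw}d_{vw}$.

Hence $\gamma_{vw}\le c_{vw}/(2\kappa)$. By (13), inequality (5) holds with $\lambda=3\sqrt3/(2\kappa)<3\sqrt3/2$. ∎
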